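# Global convergence of Gradient Descent for Deep Residual Networks with a short-range repulsion between outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the training of Residual Networks in a fixed state dimension $d\ge2$, on $N$ distinct inputs with distinct targets, without assuming that the initial loss is small. We add to the square loss an explicit repulsion between the outputs. Its coefficient and its range can be arbitrarily small, and it does not change the interpolating solutions.

For infinitely deep networks with residuals in a smooth universal Reproducing Kernel Hilbert Space (RKHS), we prove that gradient flow and small-step gradient descent then converge from every initialization. For almost every initialization, the limit interpolates the data. We also treat ordinary finite ResNets with smooth two-layer blocks of any fixed width, including one neuron per block, with all weights trained from a Gaussian initialization. Once the depth is large and the step is small, training reaches exact interpolation with high probability. These results establish, for the modified loss and a random initialization, the generic convergence predicted by Barboni. The thresholds on depth and step size are not explicit.

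**Keywords:** Residual Networks, Neural ODE, Global convergence, Łojasiewicz inequality, Strict saddles, Configuration space

## 1 Introduction

A Residual Network (ResNet) of depth $D$ maps an input $x_0\in\mathbb R^d$ to the output $x_D$ given by

$$x_{l+1}=x_l+f(\theta_l,x_l),\qquad 0\le l<D.$$

Given inputs $X=(x^i)_{i\le N}$ and targets $Y=(y^i)_{i\le N}$, we write $F(\theta)=Z=(z^i)_{i\le N}$ for the outputs. Training usually means running gradient descent on $\frac12|F(\theta)-Y|^2$. Control theory shows that in dimension $d\ge2$, deep networks with very small blocks can interpolate distinct data points [9, 11]. We ask whether gradient descent finds such a network.

**Overparametrization.** Convergence proofs for deep ResNets usually keep the parameters in a region where the *Neural Tangent Kernel (NTK)* is uniformly well conditioned. This is achieved with a width that grows with $N$ [2, 13, 20], or with a small initial loss [3, 4, 5]. In [4], the small-loss condition is enforced either by a lazy rescaling of the input and output layers or by a state dimension of order at least $N^4$.

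Mean-field results [12, 19] show that the limit of training is optimal, assuming that it exists. With weight decay, convergence to a critical point is known [15, 22], but that point need not fit the data.

**Continuous models.** Barboni [3] studied the infinitely deep model $\dot x_t=v_t(x_t)$, with $v_t$ in an RKHS. Its loss satisfies a Polyak–Łojasiewicz inequality on bounded sets, so training can only fail by escaping to infinity. The constant in this inequality decays exponentially in $\|v\|$, which is too fast to prevent escape.

In [3, Section 8] there is a symmetric example, for linear residuals, in which the parameter diverges while the outputs collapse. Since this example is unstable, convergence is predicted there for almost all data and initializations. Conjecture 1 of [3] formalizes the prediction for the identity initialization and a dense set of data.

### 1.1 Contributions

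We prove generic convergence for the loss

$$\ell(Z)=\frac12|Z-Y|^2+\varepsilon\sum_{i<j}\max\Big(0,\log\frac{\delta}{|z^i-z^j|}\Big)^3. \tag{1}$$

Here $\varepsilon>0$ is arbitrary, and $\delta>0$ is any number below the explicit threshold (5). As long as no two outputs are within distance $\delta$, training is exactly gradient descent on the square loss. Many other repulsions work as well (Section 3). For $d\ge2$, distinct inputs and distinct targets, we obtain two results.

◇ **Infinite depth (Theorem 4.1).** In the model of [3], with a smooth universal kernel, gradient flow and small-step gradient descent converge from every initialization. From almost every initialization the limit interpolates, and the loss eventually decreases at a linear rate.

◇ **Finite networks (Theorem 5.1).** Consider blocks $U_l\sigma(W_lx+b_l)$ with a smooth activation and any fixed width $q\ge1$. Train all weights from a Gaussian initialization. For large depth and a small step, the network converges to an exact interpolant with high probability.

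Thus a deep enough ResNet on $\mathbb R^2$ with one neuron per block can be trained to fit any such data set. To our knowledge, no earlier convergence theorem for ResNets allows the width and the state dimension both to be independent of $N$ without a small-loss assumption or a lazy rescaling.

The proof has three steps.

1. While the outputs stay apart, the last layers alone bound the NTK below by a multiple of $(1+\|\theta\|)^{-2}$.
2. This bound gives every trajectory a finite length, even when it passes through saddle levels.
3. The repulsion creates no local minimum, because a jammed group of outputs can lower the loss by rotating.

Several ideas come from earlier work. Bounds of order $(1+\|\theta\|)^{-2}$ appear in Sussmann's continuation method [23]. Gassiat and Suciu [14] use them to prove convergence of gradient flow for elliptic control systems, and for step-two nilpotent ones with Brownian initialization. Theirs is the closest result. It does not apply here, since the $N$-point system loses ellipticity at collisions.

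Barrier potentials without spurious minima go back to the navigation functions of Koditschek and Rimon [16], and logarithmic repulsion of features is used in practice [21]. Our length estimate and saddle avoidance adapt [1] and [17]. That independently initialized layers act as additional width is an insight of Chizat [10]; see also [8].

We do not prove Conjecture 1 of [3] as stated: we modify the loss near collisions and we randomize the initialization.

## 2 Convergence of models with a degenerating NTK

Throughout, $N\ge2$, the symbol $|\cdot|$ denotes Euclidean or Frobenius norms, and

$$\mathcal C=\{Z\in(\mathbb R^d)^N:\ z^i\ne z^j\text{ for }i\neq j\}.$$

**Definition 2.1 (Barrier loss).** A *barrier loss* is a subanalytic $C^2$ function $\ell:\mathcal C\to\mathbb R_+$ with compact sublevel sets.

**Definition 2.2 (Negligible set).** A subset of a separable Hilbert space is *negligible* if it is null for every Gaussian measure with full support. In finite dimension, this means Lebesgue-null.

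Fix a barrier loss and $M>0$ such that $Q=\{\ell\le M\}$ is nonempty. By the Łojasiewicz inequality [7, Theorem 3.1], every $Z_0\in\mathcal C$ has a neighborhood on which $|\nabla\ell|\ge b|\ell-\ell(Z_0)|^\alpha$ for some $b>0$ and $\alpha<1$.

Cover $Q$ by finitely many such neighborhoods centered in $Q$, and let $A$ be the set of values of $\ell$ at the centers. After increasing $\alpha$ to a common value in $[\frac12,1)$ and decreasing $b$, the function $\omega(u)=b\operatorname{dist}(u,A)^\alpha$ satisfies

$$|\nabla\ell|\ge\omega(\ell)\ \text{ on }Q,\qquad \omega\le\operatorname{dist}(\cdot,A)^{1/2}\ \text{ on }[0,M],\qquad \Lambda:=\int_0^M\frac{du}{\omega(u)}<\infty. \tag{2}$$

Let $\mathcal H$ be a separable Hilbert space. Let $F:\mathcal H\to(\mathbb R^d)^N$ be $C^2$, with $DF$ and $D^2F$ bounded on bounded sets. We minimize $L=\ell\circ F$ by the gradient descent $\theta^{k+1}=\theta^k-\eta\nabla L(\theta^k)$ or by the gradient flow $\frac{d}{d\tau}\theta^\tau=-\nabla L(\theta^\tau)$.

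**Theorem 2.1 (From outputs to parameters).** *Let $R_0\ge0$, $c\in(0,1]$ and $R=(1+R_0)e^{4\Lambda/c}$. Assume that*

$$\|DF(\theta)^*P\|\ge\frac{c\,|P|}{1+\|\theta\|}\quad\text{for all }P\in(\mathbb R^d)^N,\text{ whenever }\|\theta\|\le R\text{ and }F(\theta)\in Q. \tag{3}$$

*There is $\eta_0>0$, depending only on $\ell$, $M$ and bounds for $DF,D^2F$ on the ball of radius $R+1$, with the following property. Run gradient flow, or gradient descent with $\eta\le\eta_0$, from a point with $\|\theta^0\|\le R_0$ and $F(\theta^0)\in Q$. Then:*

1. *The trajectory has finite length, stays in the ball of radius $R$, and converges. The output $Z^\infty$ of its limit is a critical point of $\ell$.*
2. *If $\theta^0$ lies outside a negligible set determined by $L$ and the algorithm, then $\nabla^2\ell(Z^\infty)\succeq0$.*
3. *Suppose $\ell(Z^\infty)=0$ and $\nabla^2\ell(Z^\infty)=I$, and let $\mu=c^2/(2R^2)$. Then eventually $L(\theta^{k+1})\le(1-\eta\mu)L(\theta^k)$, respectively $\frac d{d\tau}L\le-\mu L$.*

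### 2.1 Unstable fixed points

Let $O\subset\mathcal H$ be open, and let $G:O\to\mathcal H$ be $C^1$ with everywhere invertible differential. Call a fixed point $\theta^*$ *unstable* if $DG(\theta^*)$ is self-adjoint and positive, differs from $I$ by a finite-rank operator, and has an eigenvalue greater than $1$.

**Lemma 2.1.** *The points whose orbit stays in $O$ and converges to an unstable fixed point form a negligible set.*

*Proof.* Let $\theta^*$ be unstable. Let $\Pi$ be the spectral projection of $DG(\theta^*)$ for the eigenvalues greater than $1$, and let $\lambda$ be the smallest of these. Choose a closed ball $\mathcal U\subset O$ around $\theta^*$ on which $\|DG-DG(\theta^*)\|\le(\lambda-1)/4$. Consider the open cone $\Gamma=\{\xi:\|\Pi\xi\|>\|\xi-\Pi\xi\|\}$.

If two points of $\mathcal U$ differ by $\xi\in\Gamma$, then $\|\xi\|\le2\|\Pi\xi\|$. The difference $\xi'$ of their images therefore satisfies

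$$\|\Pi\xi'\|\ge\tfrac{\lambda+1}2\|\Pi\xi\|>\|\xi'-\Pi\xi'\|.$$

Iterating, we see that two orbits which stay in $\mathcal U$ forever cannot differ by a vector of $\Gamma$.

The interiors of countably many such balls cover all unstable fixed points. It therefore suffices to treat, for fixed $\mathcal U$ and $k$, the Borel set $T$ of points whose orbit lies in $\mathcal U$ from step $k$ on.

Fix a Gaussian measure with full support. Its Cameron–Martin space is dense, and translations by vectors of that space preserve null sets [6]. Given $\theta\in T$, choose such a vector $e$ with $DG^k(\theta)e\in\Gamma$. Take a ball $B$ around $\theta$ on which $DG^k(\cdot)e$ stays in a convex subset of $\Gamma$. No two points of $T\cap B$ can then differ by a nonzero multiple of $e$.

The uncountably many translates $(T\cap B)+se$, $s\in\mathbb R$, are thus disjoint. One of them is null, and hence so is $T\cap B$. Countably many such balls $B$ cover $T$. □

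### 2.2 Proof of Theorem 2.1

Let $S=\{\theta:\|\theta\|\le R,\ F(\theta)\in Q\}$. For some $r\in(0,1]$, the map $F$ sends the $r$-neighborhood of $S$ into a compact subset of $\mathcal C$. On that neighborhood, $\nabla L$ and $\nabla^2L$ are bounded by some $C_0\ge1$. Set $\eta_0=r/(2C_0)$.

**Finite length.** Write $L_k=L(\theta^k)$, $a_k=L_k-L_{k+1}$ and $s_k=\|\theta^{k+1}-\theta^k\|$. Suppose $\theta^k\in S$. Taylor's formula gives $a_k\ge\frac\eta2\|\nabla L(\theta^k)\|^2$. Hence $F(\theta^{k+1})\in Q$, and

$$s_k\|\nabla L(\theta^k)\|\le2a_k,\qquad s_k^2\le2a_k.$$

We claim that

$$s_k\le\frac4c\,(1+\|\theta^k\|)\,I_k,\qquad\text{where } I_k=\int_{L_{k+1}}^{L_k}\frac{du}{\omega(u)}. \tag{4}$$

This is clear if $a_k=0$. Otherwise let $h=\operatorname{dist}(L_k,A)$.

- If $a_k\le h$, then $\omega\le2\omega(L_k)$ on $[L_{k+1},L_k]$, so $I_k\ge a_k/(2\omega(L_k))$. By (2) and (3), $s_k\le2a_k(1+\|\theta^k\|)/(c\,\omega(L_k))$. This gives (4).
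- If $a_k>h$, then $\omega\le\sqrt{2a_k}$ on that interval, so $I_k\ge\sqrt{a_k/2}\ge s_k/2$. This also gives (4).

Put $\Sigma_k=1+R_0+\sum_{j<k}s_j$, so that $1+\|\theta^k\|\le\Sigma_k$. By (4), $\Sigma_{k+1}\le\Sigma_ke^{4I_k/c}$. The $I_k$ sum to at most $\Lambda$, so induction gives $\Sigma_k\le R$ and $\theta^k\in S$ for all $k$.

For a nonconstant gradient flow, put $\Sigma(\tau)=1+R_0+\int_0^\tau\|\nabla L\|$. The loss strictly decreases, so it lies in $A$ at only finitely many times. At all other times, while the flow is in $S$,

$$\frac{d}{d\tau}\log\Sigma\le-\frac1{c\,\omega(L)}\frac{dL}{d\tau}.$$

Hence $\Sigma\le R$, the flow stays in $S$, and it exists for all time.

In both cases the trajectory converges to a critical point $\theta^\infty\in S$ of $L$. By (3), $DF(\theta^\infty)$ is onto, so $\nabla\ell(Z^\infty)=0$.

**Second-order condition.** It follows that

$$\nabla^2L(\theta^\infty)=DF(\theta^\infty)^*\,\nabla^2\ell(Z^\infty)\,DF(\theta^\infty).$$

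This operator has finite rank, and it has a negative eigenvalue whenever $\nabla^2\ell(Z^\infty)$ has one. For gradient descent, apply Lemma 2.1 to $G=\mathrm{id}-\eta\nabla L$ on $O=\{\eta\|\nabla^2L\|<1\}\supset S$. For gradient flow, apply it to the time-one map on its open domain; its differential at $\theta^\infty$ is $e^{-\nabla^2L(\theta^\infty)}$.

**Rate.** Under the assumptions of item 3, $|\nabla\ell|^2\ge\ell$ near $Z^\infty$. Since $1+\|\theta\|\le R$ along the trajectory, (3) eventually gives $\|\nabla L\|^2\ge2\mu L$. Both rates follow. □

## 3 Repulsive losses

From now on, $d\ge2$ and $X,Y\in\mathcal C$.

**Definition 3.1 (Benign loss).** A barrier loss is *benign for $Y$* if $\ell(Y)=0$, $\nabla^2\ell(Y)=I$, and the Hessian has a negative eigenvalue at every other critical point.

For such a loss, the second-order condition in Theorem 2.1 forces $Z^\infty=Y$.

Let $\Omega$ range over the $d(d-1)/2$ elementary skew-symmetric matrices $E_{ab}-E_{ba}$, $a<b$. We will use the identities

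$$\sum_\Omega\Omega^2=-(d-1)I,\qquad uu^\top+\sum_\Omega(\Omega u)(\Omega u)^\top=|u|^2I\quad(u\in\mathbb R^d).$$

### 3.1 Short-range repulsions

**Assumption 3.1 (Repulsion profile).** The function $\psi:(0,\infty)\to\mathbb R_+$ is $C^2$, nonincreasing, and zero on $[1,\infty)$. On $(0,1]$ it agrees with a function analytic on $(0,\infty)$. For some $\varepsilon>0$, we have $-s\psi'(s)\ge\varepsilon$ on $(0,\frac12]$.

The profile $\psi(s)=\varepsilon\max(0,-\log s)^3$ used in (1) is an example.

**Property 3.1 (Jammed configurations are unstable).** *Let $\psi$ satisfy Assumption 3.1, and let $\Delta=\min_{i\ne j}|y^i-y^j|$. If*

$$0<\delta<\min\Big(\frac{\Delta}{8N^4},\ \sqrt{\frac{\varepsilon}{N^3}}\Big), \tag{5}$$

*then $\ell(Z)=\frac12|Z-Y|^2+\sum_{i<j}\psi(|z^i-z^j|/\delta)$ is benign for $Y$.*

*Proof.* The function $\ell$ is $C^2$ and subanalytic. Since $\psi(0^+)=\infty$, it is a barrier loss. It equals the square loss near $Y$.

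Let $Z\ne Y$ be critical. With $r_{ij}=|z^i-z^j|$ and $\varphi_{ij}=-\psi'(r_{ij}/\delta)/\delta\ge0$, criticality reads

$$z^i-y^i=\sum_{j\ne i}\varphi_{ij}\frac{z^i-z^j}{r_{ij}}. \tag{6}$$

Join $i$ and $j$ by an edge when $r_{ij}<\delta$. Since $Z\ne Y$, there is at least one edge. Let $J$ be the connected component containing it. Fix $i_0\in J$ and put $e^i=z^i-z^{i_0}$ for $i\in J$. Connectedness gives $\sum_{i\in J}|e^i|^2\le N^3\delta^2$, and (6) gives

$$\mathcal V:=\sum_{i\in J}\langle z^i-y^i,e^i\rangle=\sum_{i<j\text{ in }J}\varphi_{ij}r_{ij}.$$

The residuals $z^i-y^i$ at the two ends of an edge differ by at least $\Delta-\delta\ge\Delta/2$. One of them has norm at least $\Delta/4$, so by (6) some pair in $J$ has $\varphi_{ij}\ge\Delta/(4N)$. If this pair has $r_{ij}\ge\delta/2$, then $\varphi_{ij}r_{ij}\ge\Delta\delta/(8N)$. Otherwise $\varphi_{ij}r_{ij}\ge\varepsilon$. In both cases, (5) yields $\mathcal V>N^3\delta^2$.

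Now rotate the component rigidly: set $z^i(s)=z^{i_0}+\exp(s\Omega)e^i$ for $i\in J$, and keep the other points fixed. Distances within $J$ do not change. A pair with exactly one end in $J$ contributes nothing to second order, because $\psi'=\psi''=0$ on $[1,\infty)$. Therefore

$$\sum_\Omega\frac{d^2}{ds^2}\Big|_{s=0}\ell(Z(s))=\sum_\Omega\sum_{i\in J}\big(|\Omega e^i|^2+\langle z^i-y^i,\Omega^2e^i\rangle\big)=(d-1)\Big(\sum_{i\in J}|e^i|^2-\mathcal V\Big)<0.$$

Since $Z$ is critical, each of these second derivatives is a value of the Hessian quadratic form. One of them is negative. □

### 3.2 A repulsion without a length scale

The next loss has the quotient form of [16], and its admissible exponents depend only on $N$.

**Property 3.2.** *Let $n=N(N-1)/2$ and $0<\nu<1/n$. Then the following loss is benign for $Y$:*

$$\ell(Z)=\frac12|Z-Y|^2\prod_{i<j}\Big(\frac{|y^i-y^j|}{|z^i-z^j|}\Big)^{2\nu}.$$

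*Proof.* The function is analytic on $\mathcal C$ and has Hessian $I$ at its zero $Y$. It blows up at collisions because $Y\in\mathcal C$, and at infinity because $\nu n<1$.

Put $U=Z-Y$ and $B(Z)=\sum_{i<j}\log|z^i-z^j|$. Away from $Y$, $\ell$ is a positive multiple of $e^{2g}$, where $g=\log|U|-\nu B$. At a critical point $Z\ne Y$ we have $U/|U|^2=\nu\nabla B$. Let $H=\nabla^2g(Z)$ and $\rho_{ij}=|u^i-u^j|/|z^i-z^j|$. Then

$$1=\nu\langle\nabla B,U\rangle\le\nu\sum_{i<j}\rho_{ij},$$

so the Cauchy–Schwarz inequality gives $\nu\sum_{i<j}\rho_{ij}^2\ge1/(\nu n)>1$.

Let $\Omega$ act on each point of $U$. The Laplacian of $\log|z|$ on $\mathbb R^d$ is $(d-2)/|z|^2$, so the identities above give

$$\langle HU,U\rangle+\sum_\Omega\langle H\Omega U,\Omega U\rangle=(d-2)\Big(1-\nu\sum_{i<j}\rho_{ij}^2\Big)\le0.$$

If $H\succeq0$, this forces $HU=0$. However, homogeneity gives $(\nabla^2\log|U|)\,U=-U/|U|^2$, $(\nabla^2B)\,Z=-\nabla B$ and $\langle\nabla B,Z\rangle=n$. Hence

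$$\langle HU,Z\rangle=-\nu\langle\nabla B,Z\rangle+\nu\langle\nabla B,U\rangle=1-\nu n>0,$$

a contradiction. □

**Remark 3.1 (Arbitrary labels).** Suppose the inputs $x^i\in\mathbb R^{d_0}$ are distinct and the labels $y^i\in\mathbb R^{d_1}$ are arbitrary, possibly repeated. The inputs $(x^i,0)$ and the targets $(x^i,y^i)$ satisfy our assumptions with $d=d_0+d_1$.

## 4 Deep ResNets with RKHS parametrization

Let $V$ be an RKHS of vector fields on $\mathbb R^d$ with kernel $K$, and let $\mathcal H=L^2([0,1],V)$.

**Definition 4.1 (RKHS-FlowResNet [3]).** For $v\in\mathcal H$, the output is $F(v)=(x^i_1)_{i\le N}$, where $\dot x^i_t=v_t(x^i_t)$ and $x_0^i=x^i$.

**Assumption 4.1 (Smoothness and universality).** There is $\kappa\ge1$ such that $\|D^jw\|_\infty\le\kappa\|w\|_V$ for $0\le j\le3$ and all $w\in V$. The block matrix $\mathbb K(Z)=(K(z^i,z^j))_{i,j}$ is positive definite for every $Z\in\mathcal C$.

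Gaussian kernels and the Sobolev spaces $H^s$ with $s>d/2+3$ satisfy this assumption.

### 4.1 Convergence result

**Theorem 4.1 (Global convergence at infinite depth).** *Let $d\ge2$ and $X,Y\in\mathcal C$. Let $V$ satisfy Assumption 4.1, and let $\ell$ be benign for $Y$, for instance the loss (1) under condition (5).*

1. *The gradient flow of $L=\ell\circ F$ converges in $\mathcal H$ from every initialization. Outside a negligible set of initializations, its limit satisfies $F(v^\infty)=Y$ and the loss decays exponentially.*
2. *For every $R_0$ there are $R,\eta_0,\mu>0$ with the following property. Gradient descent with $\eta\le\eta_0$ and $\|v^0\|\le R_0$ stays in the ball of radius $R$ and converges. For each such $\eta$, outside a negligible set of initializations, $F(v^\infty)=Y$ and $L(v^{k+1})\le(1-\eta\mu)L(v^k)$ for all large $k$.*

In particular, gradient flow interpolates almost surely after an arbitrarily small, nondegenerate Gaussian perturbation of the identity initialization $v^0=0$.

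**Remark 4.1 (Necessity of the restrictions).** The network is injective, so the targets must be distinct. It preserves order when $d=1$, so $d\ge2$ is needed to fit all data.

The exceptional set cannot be removed either. Take a scalar Gaussian kernel and a loss from Section 3, and place the inputs and targets on one line in opposite orders. From $v^0=0$, symmetry keeps every field tangent to that line. The order is preserved, so training converges to a strict saddle.

### 4.2 Proof of Theorem 4.1

The space $\mathcal H$ is separable because $K$ is continuous. By Assumption 4.1, the map

$$(v,x)\mapsto x-x^i-\int_0^\cdot v_t(x_t)\,dt$$

is $C^2$ on $\mathcal H\times C([0,1],\mathbb R^d)$. The implicit function theorem and Grönwall's lemma show that $F$ is $C^2$, with derivatives bounded on bounded sets. The adjoint method [3, Lemma 5.1] gives

$$(DF(v)^*P)_t=\sum_iK(\cdot,x_t^i)\,p_t^i,\qquad\dot p^i_t=-Dv_t(x_t^i)^\top p^i_t,\qquad p^i_1=p^i.$$

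**Property 4.1 (Conditioning by the last layers).** *For every compact $Q\subset\mathcal C$ there is $c\in(0,1]$ such that $\|DF(v)^*P\|\ge c|P|/(1+\|v\|)$ for all $P$ and all $v$ with $F(v)\in Q$.*

*Proof.* Choose $\gamma\in(0,\frac12]$ such that moving each point of a configuration in $Q$ by at most $\gamma$ keeps it in a fixed compact subset of $\mathcal C$. On that subset, $\mathbb K\succeq\lambda I$ for some $\lambda>0$.

Let $T=\gamma^2/(\kappa^2(1+\|v\|)^2)$. For $t\ge1-T$, the Cauchy–Schwarz inequality gives $\kappa\int_t^1\|v_s\|_V\,ds\le\gamma$. Hence $|x^i_t-x^i_1|\le\gamma$ and $|p^i_t|\ge e^{-\gamma}|p^i|\ge|p^i|/2$. Consequently,

$$\|DF(v)^*P\|^2\ge\int_{1-T}^1\sum_{i,j}\langle p_t^i,K(x^i_t,x^j_t)p^j_t\rangle\,dt\ge\frac{\lambda T}4|P|^2.\qquad\square$$

If $\|v^0\|\le R_0$, the initial outputs satisfy $|z^i-x^i|\le\kappa R_0$ and $|z^i-z^j|\ge e^{-\kappa R_0}|x^i-x^j|$. They therefore lie in a fixed sublevel set $Q=\{\ell\le M\}$. Property 4.1 gives (3) with a constant $c$ that does not depend on the radius.

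Theorem 2.1 and Definition 3.1 now give item 2. They also give item 1, after taking the union of the exceptional sets over $R_0\in\mathbb N$. □

## 5 Finite ResNets of any width

Assumption 4.1 requires every single layer to be expressive. This is unnecessary when the layers are initialized independently.

**Definition 5.1 (ResNet with two-layer blocks).** The parameter is $\theta=(U_l,W_l,b_l)_{0\le l<D}$, with $U_l\in\mathbb R^{d\times q}$, $W_l\in\mathbb R^{q\times d}$ and $b_l\in\mathbb R^q$. The output is $F(\theta)=(x^i_D)_{i\le N}$, where $x_0^i=x^i$ and

$$x^i_{l+1}=T_l(x^i_l),\qquad T_l=\mathrm{id}+f_l,\qquad f_l(x)=U_l\,\sigma(W_lx+b_l).$$

**Assumption 5.1 (Activation and initialization).** The activation $\sigma$ is smooth and not a polynomial, and each of its derivatives of order at least one is bounded. The initial weights are independent centered Gaussians. The entries of $W_l^0$ and $b^0_l$ have variance $1$. Those of $U_l^0$ have variance $\varsigma^2$, where $0<\varsigma^2\le1/D$.

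This covers tanh, softplus, GELU and SiLU. It also covers both the usual $1/\sqrt D$ initialization and initializations arbitrarily close to the identity.

### 5.1 Convergence result

**Theorem 5.1 (Global convergence at fixed width).** *Let $d\ge2$, $q\ge1$, $X,Y\in\mathcal C$ and $\beta\in(0,1)$. Suppose Assumption 5.1 holds, and let $\ell$ be benign for $Y$, for instance the loss (1) under condition (5).*

*There is $D_0$ such that, for every $D\ge D_0$, there is $\eta_0>0$ with the following property. For each $\eta\le\eta_0$, with probability at least $1-\beta$, Euclidean gradient descent on $\ell\circ F$ over all the weights converges to a parameter with $F(\theta^\infty)=Y$. The loss eventually decreases at a linear rate. The same conclusions hold for gradient flow.*

We use the norm $\|\theta\|^2=D\sum_l|\theta_l|^2$. It is a multiple of the Euclidean norm, so using it only rescales the step size. A superscript $0$ refers to the initialization. We write

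$$w_l=1+|W_l^0|+|b_l^0|,\qquad\Psi_l=T^0_{D-1}\circ\dots\circ T^0_l,\qquad\Psi_D=\mathrm{id}.$$

No constant below depends on $\varsigma$.

### 5.2 The network at initialization

**Lemma 5.1.** *There is a compact subset of $\mathcal C$, independent of $D$, that contains $F(\theta^0)$ with probability at least $1-\beta$.*

*Proof.* Fix $i\ne j$ and let $\zeta_l=x^i_l-x^j_l$. Condition on the earlier layers and on $(W^0_l,b^0_l)$. The increments of $x_l^i$ and of $\zeta_l$ are then centered isotropic Gaussians.

The linear growth of $\sigma$ gives $\mathbb E(1+|x^i_{l+1}|^2)\le(1+C/D)\,\mathbb E(1+|x^i_l|^2)$. The second moments of the outputs are therefore bounded uniformly in $D$.

Since $d\ge2$, the function $\log|\cdot|$ is subharmonic, and so $\mathbb E\log|\zeta_D|\ge\log|\zeta_0|$. The positive part of $\log|\zeta_D|$ has bounded expectation, hence so does its negative part. Markov's inequality concludes the proof. □

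**Lemma 5.2.** *Let $B\subset\mathbb R^d$ be a ball and let $\gamma>0$. There is $t_0\in(0,1)$ such that, for all large $D$, with probability at least $1-\beta$,*

$$\max_l\,(|U_l^0|+D^{-1/2})\,w_l\le D^{-1/4}, \tag{7}$$

$$\|\Psi_l-\mathrm{id}\|_{C^2(B)}\le\gamma\quad\text{for all }l\ge(1-t_0)D. \tag{8}$$

*Proof.* Markov's inequality with eighth moments shows that (7) fails with probability $O(1/D)$. When (7) holds and $D$ is large, every $f^0_l$ is a contraction. Every $T_l^0$ is then a diffeomorphism.

Let $l_0=\lceil(1-t_0)D\rceil$ and $\Phi_l=T^0_{l-1}\circ\dots\circ T^0_{l_0}$, with $\Phi_{l_0}=\mathrm{id}$. Let $B'$ be the ball $B$ enlarged by $1$, and fix an integer $r>d/2+2$. As long as $\|\Phi_l-\mathrm{id}\|_{H^r(B')}\le1$, Moser's composition estimate [24, Chapter 13] gives

$$\|\sigma(W^0_l\Phi_l+b^0_l)\|_{H^r(B')}\le Cw_l^r.$$

Stop $\Phi_l-\mathrm{id}$ when its norm first exceeds $1$. The stopped process is a martingale in $H^r(B')$, and its increments have second moment at most $C/D$. For $\gamma'\le1$, Doob's inequality gives

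$$\mathbb P\Big(\max_{l_0\le l\le D}\|\Phi_l-\mathrm{id}\|_{H^r(B')}>\gamma'\Big)\le\frac{Ct_0}{\gamma'^2}.$$

Outside this event, the Sobolev embedding shows that all $\Phi_l$ are $O(\gamma')$-close to the identity in $C^2(B')$. For small $\gamma'$, it follows that $\Phi_l^{-1}(B)\subset B'$. Moreover, $\Psi_l=\Phi_D\circ\Phi_l^{-1}$ is $O(\gamma')$-close to the identity in $C^2(B)$. Choose $\gamma'$ small, and then $t_0$. □

**Lemma 5.3.** *Let $Q\subset\mathcal C$ be compact, and let $g_l(Z,P)=\sum_ip^i\,\sigma(W_l^0z^i+b_l^0)^\top$. There are $\lambda>0$ and $m_0\ge1$, independent of $D$, such that the following holds with probability at least $1-\beta$. For all $m_0\le m\le D$, all $Z\in Q$ and all $P$,*

$$\frac1m\sum_{l=D-m}^{D-1}|g_l(Z,P)|^2\ge\lambda|P|^2,\qquad\frac1m\sum_{l=D-m}^{D-1}w_l^2\le2\,\mathbb Ew_0^2. \tag{9}$$

*Proof.* Suppose $\mathbb E|g_l(Z,P)|^2=0$. Then $\sum_ip^i\sigma(\langle a,z^i\rangle+b)=0$ for all $(a,b)$. For a continuous nonpolynomial $\sigma$, the functions $\sigma(\langle a,\cdot\rangle+b)$ span a dense subspace of the continuous functions on any compact set [18]. The $z^i$ are distinct, so $P=0$.

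Thus $\mathbb E|g_l|^2$ has a positive minimum $2\lambda$ on the compact set $Q\times\{|P|=1\}$. On that set, $|g_l|^2$ is continuous and bounded by $Cw_l^2$. Apply the uniform strong law of large numbers to the layers enumerated backwards from the output. □

### 5.3 Conditioning of the NTK

**Property 5.1.** *Let $Q\subset\mathcal C$ be compact. There is $c\in(0,1]$ such that, for every $R$ and all sufficiently large $D$, the following holds with probability at least $1-2\beta$. The bound (7) is satisfied, and*

$$\|DF(\theta)^*P\|\ge\frac{c\,|P|}{1+\|\theta-\theta^0\|}\quad\text{for all }P,\text{ whenever }\|\theta-\theta^0\|\le R\text{ and }F(\theta)\in Q.$$

It is essential that $c$ does not depend on $R$.

*Proof.* Let $B$ be a ball containing the unit neighborhoods of all points of all configurations in $Q$. Below, $C$ depends only on $Q,\sigma,d,q,N$. Take $\lambda$ and $m_0$ from Lemma 5.3. Let $\gamma\le1/8$, to be fixed in terms of $\lambda$ and $C$ only, and take $t_0$ from Lemma 5.2. We work on the event where (7), (8) and (9) hold.

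**Choice of the layers.** Let $\|\theta-\theta^0\|\le R$ and $Z=F(\theta)\in Q$. If $D$ is large in terms of $R$ and $\gamma$, then $|\theta_l-\theta_l^0|\le R/\sqrt D\le\gamma$. By (7), for such $D$ we may also assume that $f_l$ and $f_l^0$ are $\gamma$-Lipschitz on $\mathbb R^d$ and bounded by $\gamma$ on $B$.

Since $\sigma'$ and $\sigma''$ are bounded,

$$e_l:=\|f_l-f_l^0\|_{C^1(B)}\le Cw_l\,|\theta_l-\theta_l^0|.$$

For $t_1\in(0,t_0]$, set

$$m=\Big\lfloor \frac{t_1D}{(1+\|\theta-\theta^0\|)^2}\Big\rfloor .$$

For large $D$ we have $m\ge m_0$. By (9) and the Cauchy–Schwarz inequality,

$$\sum_{l\ge D-m}e_l\le C\sqrt{m/D}\;\|\theta-\theta^0\|\le C\sqrt{t_1}\le\gamma, \tag{10}$$

where the last inequality fixes $t_1$ independently of $R$.

**Hidden states.** Fix a data point and drop its index. We show by backward induction that $|x_l-z|\le3\gamma$ for $l\ge D-m$. This is clear for $l=D$.

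Assume the bound for all later indices. Then

$$|x_l-x_{l+1}|=|f_l(x_l)|\le|f_l(x_{l+1})|+\gamma|x_l-x_{l+1}|,$$

so $|x_l-x_{l+1}|\le2\gamma$. The points $x_l$, $T_lx_l$ and $T_l^0x_l$ therefore lie in $B$. By (8),

$$|\Psi_{l+1}(x_{l+1})-\Psi_l(x_l)|=|\Psi_{l+1}(T_lx_l)-\Psi_{l+1}(T^0_lx_l)|\le2e_l.$$

Summing these inequalities from $l$ to $D-1$ and using (10) gives $|z-\Psi_l(x_l)|\le2\gamma$. With (8), this completes the induction.

**Jacobians.** Let $J_l=DT_{D-1}(x_{D-1})\cdots DT_l(x_l)$, with $J_D=I$, and let $A_l=D\Psi_l(x_l)$. Since $A_l=D\Psi_{l+1}(T_l^0x_l)\,DT_l^0(x_l)$, the bound (8) gives

$$\|A_{l+1}DT_l(x_l)-A_l\|\le2e_l.$$

As $\|A_l^{-1}\|\le2$, we can write $A_{l+1}DT_l(x_l)=(I+E_l)A_l$ with $\|E_l\|\le4e_l$. Since $A_D=I$, this telescopes to

$$J_l=(I+E_{D-1})\cdots(I+E_l)\,A_l.$$

By (8) and (10), $\|J_l-I\|\le C\gamma$ for $l\ge D-m$.

**Gradient.** The Euclidean gradient of $\langle P,F\rangle$ with respect to $U_l$ is

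$$\tilde g_l=\sum_i(J^i_{l+1})^\top p^i\,\sigma(W_lx^i_l+b_l)^\top.$$

The preceding estimates give $|\tilde g_l-g_l(Z,P)|\le C\gamma w_l|P|$ for $l\ge D-m$. By (9),

$$\Big(\frac1m\sum_{l\ge D-m}|\tilde g_l|^2\Big)^{1/2}\ge(\sqrt\lambda-C\gamma)\,|P|\ge\frac{\sqrt\lambda}2|P|,$$

where the last inequality fixes $\gamma$. For the norm we have chosen,

$$\|DF(\theta)^*P\|^2\ge\frac1D\sum_{l\ge D-m}|\tilde g_l|^2\ge\frac{\lambda m}{4D}|P|^2\ge\frac{\lambda t_1}{8}\,\frac{|P|^2}{(1+\|\theta-\theta^0\|)^2}.\qquad\square$$

### 5.4 Proof of Theorem 5.1

Apply the preceding results with $\beta/3$ in place of $\beta$. Lemma 5.1 gives $M$, independent of $D$, such that $F(\theta^0)\in Q=\{\ell\le M\}$ with probability at least $1-\beta/3$. Take $\Lambda$ from (2) and $c$ from Property 5.1, and put $R=e^{4\Lambda/c}$. Then choose $D_0$ so that Property 5.1 holds for this $R$ and all $D\ge D_0$.

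With probability at least $1-\beta$, Theorem 2.1 applies with the origin moved to $\theta^0$ and with $R_0=0$. By (7), $\theta^0$ lies in a compact set that depends only on $D$. The threshold $\eta_0$ can therefore be chosen deterministically.

The exceptional set in Theorem 2.1 comes from Lemma 2.1 and does not depend on the choice of origin. It is Lebesgue-null, so $\theta^0$ avoids it almost surely. Since $\ell$ is benign, $F(\theta^\infty)=Y$. Item 3 of Theorem 2.1 gives the rate. □

## 6 Conclusion

In dimension $d\ge2$, changing the square loss in an arbitrarily thin neighborhood of the collision set is enough to make the training of deep ResNets converge globally on distinct data. This holds from almost every initialization in the smooth RKHS model, and with high probability for sufficiently deep networks of any fixed width. The argument never compares the network with its linearization. It only uses the conditioning of a portion of the last layers, which shrinks as the parameter grows.

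**Open questions and further work**

◇ *Quantitative bounds.* Our radius is exponential in $\Lambda/c$, and $\Lambda$ comes from a compactness argument. We do not know whether a depth and a training time polynomial in $N$ suffice.

◇ *Exact identity initialization.* For $v^0=0$ we prove convergence either to an interpolant or to a strict saddle. Excluding saddles for a dense set of data would require a transversality argument with respect to $(X,Y)$.

◇ *Large motion of the inner weights.* In Theorem 5.1 the hidden states may move by amounts of order one, but each $(W_l,b_l)$ moves by only $O(D^{-1/2})$. The mean-field scaling of [5, 10], in which the inner weights also move by order one, is not covered.
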